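# Solving Zero-Sum Games Requires Many Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

An unconstrained bilinear game is a linear system, and many algorithms for constrained zero-sum games alternate between linear computations and a nonlinear step, such as a projection or a change of weights. We determine how many alternations are needed. Between two nonlinear steps, we let a randomized algorithm run arbitrary linear dynamics for $n^{\Omega(1)}$ *sequential* steps. Each step may be a gradient evaluation or the *exact* solution of an unconstrained game with an arbitrary quadratic regularizer. The nonlinear steps are unrestricted.

We prove that an $\epsilon$-equilibrium of an $n\times n$ game takes $\Theta(1/\sqrt{\epsilon})$ alternations, for all $\epsilon$ down to a fixed inverse power of $n$. In particular, linear programming to inverse-polynomial accuracy has no black-box reduction to $n^{o(1)}$ rounds of least-squares problems. For exact equilibria we allow any linear system in $s\ge n$ unknowns whose coefficients are affine in the payoffs, and we show that $\Omega((n^2/s)^{1/3})$ such systems are necessary. A bounded number therefore suffices only if the systems are, up to a constant factor, large enough to read the whole matrix.

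## 1 Introduction

Von Neumann's minimax theorem guarantees that every matrix game
$$\min_{x\in\Delta_n}\max_{y\in\Delta_n}x^TAy$$
has an equilibrium. Much of the difficulty of computing one comes from the constraints. If the simplexes are replaced by $\mathbb R^n$, the equilibria are the solutions of the linear system $Ay=0$, $A^Tx=0$, and gradient dynamics become linear as well.

Anagnostides and Penna [2] turned this contrast into an algorithm. They proved that unconstrained Optimistic Gradient Descent/Ascent (OGDA) [6] converges to the orthogonal projection of its starting point onto the solutions of that system. Their method works in *cycles*: it runs the linear dynamics for many steps, and then projects once onto the simplexes. For games with value zero and an interior equilibrium it needs $O(\log(1/\epsilon))$ cycles, with a constant that depends on the game. They asked whether it extends to all games, for instance by shifting the payoffs and deleting actions along the way. They also proposed postponing projections as a general technique.

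Splitting methods, reweighted least squares, active-set methods and interior point methods follow the same pattern. Each alternates between linear algebra with $A$ and a nonlinear step that does not touch $A$. This raises the question that we study:

*If the linear part is almost free, how many nonlinear steps does a zero-sum game require?*

**Related Work.** Mirror prox finds an $\epsilon$-equilibrium with $\widetilde O(1/\epsilon)$ gradient evaluations [17], and several first-order methods converge linearly at a game-dependent rate [8, 20]. Karmarkar, O'Carroll and Sidford [11] reduced the worst-case number of evaluations to $\widetilde O(\epsilon^{-2/3})$. Kornowski and Shamir [12] proved a matching deterministic lower bound, and Wu and Fang [21] treat randomized algorithms. These are the results closest to ours. They do not bound the number of cycles, because one of our cycles may contain far more sequential gradient evaluations than [11] uses in total.

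Exact solvers add further power, since solving a single linear system can take $\Omega(n)$ gradient evaluations [3]. Solvers underlie interior point methods, which use $O(\sqrt n\log(n/\epsilon))$ of them [19], and the $\epsilon^{-2/3}$ rates of second-order methods [4, 15]. The lower bounds we know of in this area concern path-following methods [1], local oracles [4], or algebraic models of computation [16]. We restrict only the access to $A$.

**Our Contributions.** Our main result, Theorem 5.1, states that more than
$$\frac{1}{\sqrt{2\epsilon}}-4$$
cycles are necessary when $1/\epsilon$ and the number of linear steps per cycle are at most $n^{1/200}$. The algorithm may be randomized, may use dense and arbitrarily ill-conditioned regularizers, and receives exact real answers. Hence no extension of the scheme of [2] within this model has a polylogarithmic number of cycles uniformly over all games.

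The bound is tight up to a constant factor (Corollary 5.4). The matching algorithm uses only batches of gradient evaluations, so long linear phases and exact solvers save at most a constant factor in the worst case.

For exact equilibria, Theorem 6.1 covers much longer cycles. With $K$ linear steps per cycle, $\Omega((n/K)^{1/3})$ cycles are necessary. With $K=n$, one cycle reads the matrix.

**Techniques.** After adaptive gradient queries to a Gaussian matrix, its unobserved part is still Gaussian, as used in [3, 21]. This fails for a solver, because the direction that it measures depends on the whole matrix. The change of variables behind the Kac–Rice formula shows that the posterior is instead a Gaussian multiplied by one determinant per solve.

We hide a path of large entries in Gaussian noise, in the spirit of pointer chasing and of the chain construction in [12]. We then prove two facts. First, planting an entry in an unexposed column barely changes the law of the transcript. Second, a linear phase cannot concentrate on the other endpoint of that entry. Together they limit the algorithm to one edge of the path per cycle.

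## 2 Preliminaries

**Nash equilibrium.** The input is $A\in[-1,1]^{n\times n}$, and the row player minimizes. A pair $(x,y)\in\Delta_n\times\Delta_n$ is an *$\epsilon$-equilibrium* if
$$\max_j(A^Tx)_j-\min_i(Ay)_i\le\epsilon .$$

**Unconstrained games.** Write $z=(x,y)$ and
$$J(A)=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}.$$
Call $B\in\mathbb R^{2n\times2n}$ *regular* if $B+B^T$ is positive definite. Then $\det(B+J(A))>0$ for every real $A$. A *solve* returns $(B+J(A))^{-1}b$. This includes the equilibrium of every unconstrained game $x^TAy+q(x,y)$ in which $q$ is a known, strongly convex-concave quadratic.

**Definition 2.1.** A *regular phase* of length $K$ consists of regular matrices $B_l$, vectors $c_l$ and matrices $C_{lk}$, all chosen before the phase starts. It returns
$$z_l=(B_l+J(A))^{-1}b_l,\qquad b_l=c_l+\sum_{k<l}C_{lk}z_k,\qquad l=1,\dots,K. \tag{1}$$
A *phase* is a sequence of regular phases of length $K$, each followed by an affine map into $\mathbb R^{2nK}$. It returns only the limit of their outputs, and the algorithm fails if there is no limit. An algorithm with $T$ *cycles* runs $T$ phases. Each phase, and the final output, is an arbitrary Borel function of a random seed and of all earlier outputs.

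Each of the following counts as one step of a phase.

- A gradient evaluation, since $(I-(I+\eta J)^{-1})/\eta\to J$ as $\eta\to0$.
- The projection onto the null space of $J$, which is the limit of OGDA in [2]. It equals $\lim_{\eta\to\infty}(I+\eta J)^{-1}$.
- The same projection after shifting the payoffs and deleting actions. The shift goes into the skew part of $B$, and deleted actions get diagonal weights tending to infinity.
- A weighted least-squares system $(A^TDA+E)y=c$ with $D,E$ positive definite. Take $B=\operatorname{diag}(D^{-1},E)$ and $b=(0,c)$.

A phase can also generate a preconditioned Krylov basis, and hence simulate conjugate gradients.

**Notation.** $P_V$ is the orthogonal projection onto $V$. Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. We write TV for total variation distance. A standard Gaussian $n\times n$ matrix satisfies $\Pr[\|G\|>3\sqrt n]\le e^{-n/2}$. Throughout, $n$ is sufficiently large and all implied constants are absolute.

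## 3 Characterizing What a Solver Reveals

### 3.1 Removing Exact Answers

A *noisy algorithm* has no seed, uses only regular phases, and adds an independent $N(0,\delta^2I)$ vector to each $b_l$ in (1). The level $\delta>0$ may depend on the cycle. None of our estimates will depend on $\delta$, so it suffices to study noisy algorithms.

**Lemma 3.1.** *Let $A$ be random, and consider a deterministic algorithm whose phases are almost surely well defined. Its output is a limit in probability of outputs of noisy algorithms with the same $T$ and $K$.*

The proof is in Appendix A.1.

### 3.2 The Posterior Distribution

Run a noisy algorithm on $A=M+G$, where $M$ is fixed and $G$ is standard Gaussian. Let $Z=(z_1,\dots,z_N)$ be the transcript of its first $N<n$ solves, with $z_l=(x_l,y_l)$. Put
$$X=\operatorname{span}(x_1,\dots,x_N),\qquad Y=\operatorname{span}(y_1,\dots,y_N).$$
Both $B_l$ and $b_l$ are functions of the earlier answers, and $(B_l+J(A))z_l-b_l$ is the added noise. By a change of variables, $(A,Z)$ has density
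$$\gamma(A-M)\ \prod_{l=1}^N\det(B_l+J(A))\ \prod_{l=1}^N\varphi_l\big((B_l+J(A))z_l-b_l\big), \tag{2}$$
where $\gamma$ is the density of $G$ and $\varphi_l$ is that of the noise. The last product does not change when we add to $A$ a matrix $av^T$ with $a\perp X$ and $v\perp Y$.

Call a random vector in a Euclidean space *$D$-tilted* if its density with respect to the standard Gaussian is $|p|$, for a polynomial $p$ of degree at most $D$.

**Proposition 3.2.** *Let $\hat v\perp Y$ be a unit vector determined by $Z$. Put $a=P_{X^\perp}G\hat v$ and $A_0=A-a\hat v^T$. Given $(Z,A_0)$, the vector $a$ is $2N$-tilted in $X^\perp$. Its density is proportional to the product of the positive polynomials*
$$q_l(a)=\det\big(B_l+J(A_0+a\hat v^T)\big),$$
*each of which has degree at most two.*

*Proof.* For fixed $Z$, the decomposition $G=(A_0-M)+a\hat v^T$ is orthogonal, so $\gamma$ factors. The last product in (2) does not involve $a$. In an orthonormal basis containing $(0,\hat v)$, the vector $a$ occurs in only one row and one column of $B_l+J(A)$. This bounds the degree. ∎

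We need three properties of tilted vectors, proved in Appendix A.2.

**Lemma 3.3.** *Let $a$ be $D$-tilted.*

1. *In dimension one, the Lebesgue density of $a$ is at most $D+1$.*
2. *If $q$ is a positive polynomial of degree at most two, then $\Pr[\|\nabla\log q(a)\|>\lambda]\le4(D+1)/\lambda$.*
3. *If $g$ is an independent standard Gaussian and $\phi\ge0$, then the laws of $a$ and $a\cos\phi+g\sin\phi$ are within $D\phi$ in TV.*

## 4 Hiding an Entry from Linear Dynamics

Throughout this section, a noisy algorithm makes at most $N\le n^{1/100}$ solves in total, and
$$R=n^{1/100},\qquad\theta=n^{-3/100}.$$
On input $M+G$, we say that column $j$ is *exposed* if
$$\|P_Ye_j\|+\|P_XGe_j\|/\sqrt n>\theta .$$
Likewise, row $i$ is exposed if $\|P_Xe_i\|+\|P_YG^Te_i\|/\sqrt n>\theta$. The substitution $A\mapsto-A^T$ exchanges the players, so every statement below also holds with rows and columns interchanged.

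### 4.1 Deferring the Planted Entry

Fix $M$, a column $j$, a sign, and a number of cycles $t$. Let $\pi$ be the probability that column $j$ is exposed after $t$ cycles on $M+G$. Let $i$ be an independent uniform index, and put $u=\pm Re_i$ and $v=e_j$. We compare two experiments.

- **Real:** run $t$ cycles on $A'=M+uv^T+G$.
- **Deferred:** run $t$ cycles on $A=M+G$. Then set $A'=A+\bar u\bar v^T$, where $\bar u=P_{X^\perp}u$ and $\bar v=P_{Y^\perp}v$.

In the deferred experiment, $i$ is independent of $(A,Z)$. There we apply Proposition 3.2 with $\hat v=\bar v/\|\bar v\|$, or with any unit $\hat v\perp Y$ if $\bar v=0$. In that notation,
$$A'=A_0+a'\hat v^T,\qquad a'=a+\|\bar v\|\,\bar u. \tag{3}$$

**Lemma 4.1.** *The laws of $(i,Z,A')$ in the two experiments are within $\pi+O(n^{-1/50})$ in TV.*

*Proof.* For fixed $(i,Z)$, the map $A\mapsto A'$ is a translation that preserves the last product in (2). The ratio of the real density to the deferred density is therefore
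$$\mathcal L=\exp\big(\langle G,E\rangle-\tfrac12\|E\|_F^2\big)\prod_l\frac{q_l(a')}{q_l(a)},$$
where $G=A-M$ and
$$E=uv^T-\bar u\bar v^T=u(P_Yv)^T+(P_Xu)\bar v^T .$$
The distance equals $\mathbb E(1-\mathcal L)_+$ in the deferred experiment. Since $(1-\prod_k t_k)_+\le\sum_k(1-t_k)_+$ for nonnegative $t_k$, we may treat the factors separately.

*The Gaussian factor.* Discard the event that column $j$ is exposed or $\|G\|>3\sqrt n$. This costs $\pi+e^{-n/2}$, and the event does not involve $i$. We have
$$\langle G,E\rangle=u^T\big(P_{X^\perp}GP_Yv+P_XGv\big),$$
and outside that event the vector in parentheses has norm at most $3\theta\sqrt n$. Averaging over $i$ gives
$$\mathbb E_i|\langle G,E\rangle|\le3R\theta,\qquad\mathbb E_i\|E\|_F^2\le R^2(\theta^2+N/n).$$
Both bounds are $O(n^{-1/50})$.

*The determinants.* A positive polynomial of degree at most two is convex. Hence, with gradients taken in $X^\perp$,
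$$1-\frac{q_l(a')}{q_l(a)}\le|\langle\nabla\log q_l(a),u\rangle| .$$
The average of the right side over $i$ is at most $R\|\nabla\log q_l(a)\|/\sqrt n$. Condition on $(Z,A_0)$ and apply Lemma 3.3(2) with $\lambda=n^{1/4}$. Each determinant contributes at most $(8N+4+R)n^{-1/4}$, and the sum over $l$ is $O(n^{-1/50})$. ∎

### 4.2 Delocalization within a Phase

The next phase may read column $j$, and its output may then identify $i$. We show that row $i$ nevertheless stays unexposed until the phase ends. The reason is that no linear combination of a few affine images of a vector can isolate a spike at a random position, even with coefficients chosen in hindsight.

**Lemma 4.2.** *Let $a$ be $D$-tilted in a subspace $V\subseteq\mathbb R^n$, let $i$ be independent and uniform, and let $|r|\le R$. Given affine maps $F_1,\dots,F_m:V\to\mathbb R^n$, put $W(b)=\operatorname{span}(F_1(b),\dots,F_m(b))$. Then*
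$$\mathbb E\,\|P_{W(a+rP_Ve_i)}\,e_i\|^2=O\big((m+DR)\,n^{-1/8}\big).$$

*Proof.* Choose a prime $p\in[n^{1/8},2n^{1/8}]$, and put $\phi=\arcsin(2R/p)$. By Lemma 3.3(3), we may replace $a$ by $a\cos\phi+P_Vg\sin\phi$ at a cost of $O(DR/p)$, where $g$ is standard Gaussian in $\mathbb R^n$. Condition on $a$ and define
$$\widetilde W(h)=W(a\cos\phi+P_Vh\sin\phi).$$
This space is again spanned by $m$ affine functions of $h$. It remains to bound
$$\mu=\mathbb E\,\|P_{\widetilde W(g+\lambda e_i)}\,e_i\|^2,\qquad\lambda=r/\sin\phi,\qquad|\lambda|\le p/2 .$$

We place $p^3$ approximate copies of $g+\lambda e_i$ in one subspace of dimension $p^2$, using the design of Nisan and Wigderson [18]. For each polynomial $f$ of degree at most two over $\mathbb F_p$, let $\omega_f\in\mathbb R^{p^2}$ be the indicator of its graph, scaled to unit length. Distinct vectors have inner product in $[0,2/p]$. Take a standard Gaussian $n\times p^2$ matrix $\Gamma$ and independent uniform indices $i_f$, and set
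$$h_f=\Big(\Gamma+\lambda\sum_{f'}e_{i_{f'}}\omega_{f'}^T\Big)\omega_f=\Gamma\omega_f+\lambda e_{i_f}+\sum_{f'\ne f}c_{ff'}e_{i_{f'}},\qquad|c_{ff'}|\le1 .$$
For a uniform index $I$, the $\chi^2$-divergence of $g+ce_I$ from $g$ is $(e^{c^2}-1)/n$. Thus deleting one term of the last sum changes the law of $(i_f,h_f)$ by at most $n^{-1/2}$. It follows that $(i_f,h_f)$ is within $p^3/\sqrt n$ of $(i,g+\lambda e_i)$ in TV.

All the $h_f$ lie in the range of one $n\times p^2$ matrix. So all the spaces $\widetilde W(h_f)$ lie in a common subspace $W^*$ of dimension at most $m(p^2+1)$. With probability at least $1-p^6/n$ the indices $i_f$ are distinct, and then
$$\sum_f\|P_{\widetilde W(h_f)}e_{i_f}\|^2\le\operatorname{tr}P_{W^*}\le m(p^2+1).$$
Averaging over $f$ gives
$$\mu\le\frac{m(p^2+1)}{p^3}+\frac{p^6}{n}+\frac{p^3}{\sqrt n}=O(mn^{-1/8}).\qquad∎$$

**Proposition 4.3.** *Continue the real experiment for one more cycle. Then row $i$ is exposed, relative to the mean $M+uv^T$, with probability at most $\pi+O(n^{-1/50})$.*

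*Proof.* By Lemma 4.1, it suffices to prove the bound $O(n^{-1/50})$ when the deferred experiment is continued on $A'$. Condition on $(Z,A_0)$ and on the noise of the new phase, and absorb that noise into the vectors $c_l$. The parameters of the phase are now fixed, $a$ is $2N$-tilted, and $i$ is independent and uniform.

By (3), each new answer satisfies
$$(B_l+J(A_0))z_l=c_l+\sum_{k<l}C_{lk}z_k-\alpha_l\binom{a'}{0}+\beta_l\binom{0}{\hat v},$$
with scalars $\alpha_l=\hat v^Ty_l$ and $\beta_l=a'^Tx_l$. The matrix on the left is fixed and invertible. By induction, $z_l$ is a linear combination of $2l+1$ fixed affine functions of $a'$, with coefficients $1,\alpha_1,\beta_1,\dots,\alpha_l,\beta_l$.

Counting the old answers as constant functions, all answers therefore lie in the span of at most $3N^2$ affine functions $(F^x_k(a'),F^y_k(a'))$. Let $W$ be spanned by $a'$, the vectors $F_k^x(a')$, and the vectors $(A_0-M)F_k^y(a')$. If $X',Y'$ are the spans of the answers after the new phase, then
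$$X'\subseteq W,\qquad(A'-M)Y'\subseteq W .$$
Lemma 4.2, with $V=X^\perp$, $r=\pm R\|\bar v\|$ and $m\le7N^2$, gives $\mathbb E\|P_We_i\|^2=O(n^{-1/10})$.

Put $G'=A'-M-uv^T$. Except with probability $e^{-n/2}$, we have $\|A'-M\|\le3\sqrt n+R\le4\sqrt n$. In that case, every unit vector $y\in Y'$ satisfies $|e_i^TG'y|\le4\sqrt n\,\|P_We_i\|+R$. Therefore
$$\|P_{X'}e_i\|+\|P_{Y'}G'^Te_i\|/\sqrt n\le5\|P_We_i\|+R/\sqrt n .$$
By Markov's inequality, the right side exceeds $\theta$ with probability $O(\theta^{-2}n^{-1/10})=O(n^{-1/25})$. ∎

## 5 The Number of Cycles

### 5.1 The Lower Bound

**Theorem 5.1.** *Let $n$ be sufficiently large, $K\le n^{1/200}$ and $\epsilon\ge n^{-1/200}$. Suppose that a randomized algorithm with phases of length $K$ finds an $\epsilon$-equilibrium of every $A\in[-1,1]^{n\times n}$ with probability at least $1/2$. Then it uses more than $(2\epsilon)^{-1/2}-4$ cycles.*

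*Proof.* Suppose otherwise, and put $L=\lfloor(8\epsilon)^{-1/2}\rfloor$. After adding idle cycles, we may assume that $T=2L-2$. Note that $KT\le n^{1/100}$.

*The game.* Put $j_0=1$, and draw $i_1,j_1,\dots,j_{L-1},i_L$ independently and uniformly. Define
$$H=\frac1L\mathbf 1e_1^T-\sum_{k=1}^{L}e_{i_k}e_{j_{k-1}}^T+\sum_{k=1}^{L-1}e_{i_k}e_{j_k}^T,\qquad A=\frac{RH+G}{2R}.$$
With probability $1-o(1)$, the indices are distinct and every entry of $G$ has absolute value at most $\epsilon R$, because $\epsilon R\ge n^{1/200}$. Call such an instance valid. Then $A\in[-1,1]^{n\times n}$, and every $\epsilon$-equilibrium $(x,y)$ of $A$ is a $4\epsilon$-equilibrium of $H$.

The uniform strategy on $i_1,\dots,i_L$ shows that $H$ has value at most zero. Hence $(H^Tx)_j\le4\epsilon$ for all $j$. For the columns $j_0,\dots,j_{L-1}$ this reads
$$\frac1L-x_{i_1}\le4\epsilon,\qquad x_{i_k}-x_{i_{k+1}}\le4\epsilon\quad(1\le k<L).$$
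Summing gives $x_{i_L}\ge1/L-4\epsilon L\ge1/(2L)$.

Fix a seed for which, with probability at least $1/3$, the instance is valid and the algorithm succeeds. Apply Lemma 3.1 to $A$ conditioned on this event, and project the output onto $\Delta_n$. We obtain a noisy algorithm with $T$ cycles whose output $x\in\Delta_n$ satisfies
$$\Pr[x_{i_L}>1/(3L)]\ge1/4. \tag{4}$$
Multiplying its equations by $2R$, we may regard its input as $RH+G$.

*One edge per cycle.* List the vertices of the path as $w_0=j_0$, $w_1=i_1$, $w_2=j_1$, and so on up to $w_{T+1}=i_L$. Let $M_k$ consist of $(R/L)\mathbf 1e_1^T$ and the entries $\pm R$ on the first $k$ edges. Let $\pi_k$ be the probability that $w_k$ is exposed after $k$ cycles on $M_k+G$.

We have $\pi_0=0$. Conditioning on $w_0,\dots,w_k$ and applying Proposition 4.3 gives $\pi_{k+1}\le\pi_k+O(n^{-1/50})$. Thus $\pi_T=o(1)$.

Finally, apply Lemma 4.1 to the last edge. Up to $o(1)$ in TV, the index $i_L$ is uniform and independent of the whole transcript. At most $3L$ coordinates of $x$ exceed $1/(3L)$, so the probability in (4) is at most $3L/n+o(1)$. This is a contradiction. ∎

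**Corollary 5.2.** *For some $c>0$, solving linear programs of dimension $O(n)$ to accuracy $n^{-1/200}$ takes $\Omega(n^c)$ rounds, if each round accesses the constraint matrix only through at most $n^c$ exact weighted least-squares solves and matrix-vector products.*

*Proof.* The constraint matrix of the row player's linear program is $A^T$, bordered by known rows and columns. Write a regularized least-squares problem for this matrix in saddle-point form, and eliminate the border unknowns. Schur complements preserve regularity, so what remains is one solve with $J(A)$. Unregularized problems are limits of these. The proof of Theorem 5.1 uses only the near-optimality of $x$, so it applies with $\epsilon=n^{-1/200}$. ∎

### 5.2 A Matching Algorithm

To show tightness, we combine Clarkson's reweighting [5] with restricted games, as in the double oracle method [14]. Unread actions remain available, at a price $\tau$. Fix $2\le\Lambda\le n$, and put
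$$\tau=\sqrt{\epsilon/3},\qquad V=\frac{\ln(en)}{\ln\Lambda},\qquad I=\lceil2V/\tau\rceil .$$

**Algorithm 1.** Give every row and column weight one. Repeat the following $I$ times.

1. Sample $m$ rows and $m$ columns independently, in proportion to their weights. Read these sets, $S$ and $S'$.
2. Compute an equilibrium $(x,y)$ and the value $\nu$ of the known game
$$\widetilde A_{ij}=A_{ij}\,\mathbb 1[i\in S\text{ or }j\in S']+\tau\,\mathbb 1[i\notin S]-\tau\,\mathbb 1[j\notin S'] .$$
3. Let $h_x,h_y$ be the masses of $x,y$ outside $S,S'$. Put $\alpha=\nu+\tau h_y$, $\beta=\nu-\tau h_x$ and $\eta=1/(\tau+h_x+h_y)$.
4. Evaluate $Ay$ and $A^Tx$. Call row $i$ *violated* if $(Ay)_i<\alpha-\tau^2$, and column $j$ violated if $(A^Tx)_j>\beta+\tau^2$. Multiply the weights of all violated actions by $\Lambda$.

Return the $\eta$-weighted average of the pairs $(x,y)$.

**Proposition 5.3.** *Let $0<\epsilon<1$. For a suitable $m=O(\Lambda\epsilon^{-5/2}\log^3n)$, Algorithm 1 returns an $\epsilon$-equilibrium with probability at least $2/3$. It uses $2I=O(\epsilon^{-1/2}\log n/\log\Lambda)$ cycles, each with at most $m$ gradient evaluations.*

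The proof is in Appendix A.3. Taking $\Lambda=n^{1/1000}$ gives the following.

**Corollary 5.4.** *For $K=\lfloor n^{1/200}\rfloor$ and $n^{-1/1000}\le\epsilon\le1/100$, the optimal number of cycles is $\Theta(1/\sqrt\epsilon)$.*

## 6 Exact Equilibria

At high accuracy we can handle a stronger oracle. An *affine system of size $s$* is a system $\mathcal B(A)z=b(A)$ of $s$ equations in $s$ unknowns, where every entry of $\mathcal B$ and $b$ is an arbitrary affine function of the payoffs. It must be nonsingular at the input, and limits are allowed as in Definition 2.1. A regular phase of length $K$ is an affine system of size $2nK$. A system of size $n^2$ can return $A$ itself.

**Theorem 6.1.** *There is $c>0$ such that the following holds for all large $n$ and all $s\ge n$. Suppose that a randomized algorithm solves one affine system of size $s$ per cycle, and finds an $n^{-6n}$-equilibrium of every game with probability at least $1/2$. Then it uses at least $c(n^2/s)^{1/3}$ cycles.*

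As in Mulmuley's work [16], we use the fact that rational functions of low degree oscillate little. Formula (2) lets us apply this fact even though the computation between solves is arbitrary.

An algorithm with no cycles clearly fails, so suppose that $1\le T<c(n^2/s)^{1/3}$. Put $w=\lceil2\sqrt{(s+1)T}\rceil$. Then $s\le n^2$, $w\ge\sqrt n$, $T=o(w)$ and $Tw=O(c^{3/2}n)$.

Let $G=(G_1,\dots,G_{T+1})$ consist of independent standard Gaussian $w\times w$ blocks. For $\sigma=(\xi,\xi')\in\{\pm1\}^{2w}$, let $f_k(\sigma)$ be the unit vector whose $k$-th block is $\xi\xi'^T/w$ and whose other blocks vanish. Let $h(r)\in\{\pm1\}^{2w}$ encode the binary digits of $(r+n)/(2n)$ in positions $3w+1,\dots,5w$ after the point. Thus $h$ has period $2n\,8^{-w}$, and takes each value on an equal share of each period. Define
$$\sigma_1=\mathbf 1,\qquad f_k=f_k(\sigma_k),\qquad\sigma_{k+1}=h(\langle f_k,G\rangle).$$

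**Lemma 6.2.** *If $c$ is small enough, there is an affine map $G\mapsto A(G)$ with the following property. With probability $1-o(1)$, we have $A(G)\in[-1,1]^{n\times n}$, and a fixed rule recovers $\sigma_{T+2}$ from every $n^{-6n}$-equilibrium of $A(G)$.*

The proof is in Appendix A.4.

*Proof of Theorem 6.1.* Lemma 3.1 also holds for affine systems (Appendix A.1). So it suffices to show that a noisy algorithm guesses $\sigma_{T+2}$ with probability $o(1)$.

For a fixed transcript, each coordinate of each residual $\mathcal B_l(A(G))z_l-b_l(A(G))$ is affine in $G$. Let $U_t$ be spanned by the gradients of these coordinates for $l\le t$, together with $f_1,\dots,f_t$. Then $\dim U_t\le(s+1)T\le w^2/4$. Let $\mathcal E_t$ be the event $\|P_{U_t}f_{t+1}\|^2\le1/2$. The event $\mathcal E_0$ always holds.

*Few directions are close to a given subspace.* Fix $U$ with $\dim U\le w^2/4$, and let $\sigma$ be uniform. Then $\|P_Uf_k(\sigma)\|^2$ has mean at most $1/4$. For fixed $\xi'$ it equals $\xi^T\Sigma\xi/w$ with $0\preceq\Sigma\preceq I$, so its variance over $\xi$ is at most $2/w$. The same holds with $\xi$ and $\xi'$ interchanged. The Efron–Stein and Chebyshev inequalities give
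$$\Pr_\sigma\big[\|P_Uf_k(\sigma)\|^2>1/2\big]\le64/w. \tag{5}$$

*Reduction to one variable.* Condition on the first $t$ answers and on $\sigma_1,\dots,\sigma_{t+1}$, and suppose that $\mathcal E_t$ holds. Let $e$ be the unit vector along $P_{U_t^\perp}f_{t+1}$. Condition also on the component of $G$ orthogonal to $e$, and on the noise of the next cycle. Only $r=\langle e,G\rangle$ remains random.

Formula (2) holds here with the factors $|\det\mathcal B_l|$. Moving $G$ along $e$ changes neither the residuals nor $\sigma_1,\dots,\sigma_{t+1}$, so $r$ is $sT$-tilted. Its Lebesgue density $\rho$ is at most $sT+1$ and has $O(sT)$ monotone pieces. Since $\langle e,f_{t+1}\rangle\ge1/\sqrt2$, the string $\sigma_{t+2}$ is a periodic function of $r$, with period at most $3n\,8^{-w}$.

Let $Q$ be a union of $n^{O(1)}$ intervals. Then $\rho\,\mathbb 1_Q$ has total variation $n^{O(1)}$. Comparing this function with its average on each period gives, for every $\sigma$,
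$$\Pr[\sigma_{t+2}=\sigma,\ r\in Q]\le4^{-w}\Pr[r\in Q]+n^{O(1)}8^{-w}. \tag{6}$$

*One block per cycle.* Let $t<T$. By Cramer's rule, the next answer is a rational function of $r$ of degree at most $s$. The new generators of $U_{t+1}$ are affine in that answer. Choose a maximal family of generators that is independent over $\mathbb R(r)$. The usual formula for a projection then shows that, outside finitely many points, $P_{U_{t+1}}$ is rational in $r$ of degree $n^{O(1)}$. Up to a finite set, each
$$Q_\sigma=\{r:\|P_{U_{t+1}}f_{t+2}(\sigma)\|^2>1/2\}$$
is therefore a union of $n^{O(1)}$ intervals. Sum (6) over $\sigma$ with $Q=Q_\sigma$, and use (5). This gives
$$\Pr[\mathcal E_t\setminus\mathcal E_{t+1}]\le64/w+n^{O(1)}2^{-w}.$$
Since $T=o(w)$, the event $\mathcal E_T$ holds with probability $1-o(1)$. For $t=T$, the conditioning fixes the algorithm's guess. By (6) with $Q=\mathbb R$, that guess is correct with probability $o(1)$. ∎

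## 7 Concluding Remarks

We have shown that postponing projections cannot reduce their worst-case number below order $1/\sqrt\epsilon$, even with exact solvers and arbitrary reweighting. Our bounds concern access to the matrix and do not address running time. They are consistent with the guarantee of [2], whose rate depends on the game and whose hypotheses our hard games need not satisfy.

Several questions remain open. The exponent $1/200$ is not optimized, and we do not know whether Theorem 5.1 holds for phases of length $n^{1-\delta}$. We do not know whether the exponent $1/3$ in Theorem 6.1 is optimal, and we have not shown that the $\sqrt n$ iteration count of interior point methods is necessary. Finally, if every solve is counted separately, Theorem 5.1 and [11] place the randomized complexity between $\Omega(\epsilon^{-1/2})$ and $\widetilde O(\epsilon^{-2/3})$.

## A Omitted Proofs

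### A.1 Proof of Lemma 3.1

Let $\mathcal C_t$ be the class of vector-valued functions of $A$ that are limits in probability of outputs of noisy algorithms with $t$ cycles. This class is closed under limits in probability and under continuous maps. By Lusin's theorem, it is also closed under Borel maps.

Suppose that the exact history $\zeta$ after $t$ cycles belongs to $\mathcal C_t$. Consider one regular phase in the sequence defining the next phase. Its parameters are Borel functions of $\zeta$, so noisy algorithms can approximate them jointly with $\zeta$. Run the approximate phase with a vanishing noise level, replacing any irregular $B_l$ by the identity. Regularity is an open condition, and the answers are continuous in the parameters and the noise. Hence $(\zeta,z_1,\dots,z_K)\in\mathcal C_{t+1}$. Applying the affine map and passing to the limit puts the next exact history in $\mathcal C_{t+1}$. The lemma follows by induction.

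The same argument applies to the affine systems of Section 6, since nonsingularity at the input is an open condition. There, the noisy algorithm substitutes the identity for any $\mathcal B$ whose determinant vanishes for all $G$. Every system that it solves is then almost surely nonsingular. ∎

### A.2 Proof of Lemma 3.3

(1) The function $f(t)=p(t)e^{-t^2/2}$ is a linear combination of the orthonormal Hermite functions $\psi_0,\dots,\psi_D$. These satisfy $|\psi_k|\le\pi^{-1/4}<1$ [9]. Hence $\|f\|_\infty\le\sum_k|\langle f,\psi_k\rangle|\le(D+1)\|f\|_1$.

(2) Let $\mu$ be the largest eigenvalue of the quadratic part of $q$, with unit eigenvector $e$. If $\mu=0$, then $q$ is constant. Otherwise, positivity of $q$ at $a-\nabla q(a)/(2\mu)$ gives $\|\nabla q(a)\|^2\le4\mu\,q(a)$.

Condition on the component of $a$ orthogonal to $e$. Then $t=\langle a,e\rangle$ is $D$-tilted, and $q(a)\ge\mu(t-t_0)^2$ for a fixed $t_0$. Thus $\|\nabla\log q(a)\|\le2/|t-t_0|$, and part (1) gives the claim.

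(3) We average over circles, as in Kane [10]. Let $g_1,g_2$ be independent standard Gaussians, and put $F(\phi)=p(g_1\cos\phi-g_2\sin\phi)$. Relative to their law, the pair $(a,g)$ has density $|F(0)|$, and its rotation by $\phi$ has density $|F(\phi)|$. The distance is therefore at most $\int_0^\phi\mathbb E|F'(t)|\,dt$.

The function $F$ is a trigonometric polynomial of degree at most $D$. Bernstein's inequality in $L^1$ [22] states that $\int_0^{2\pi}|F'|\le D\int_0^{2\pi}|F|$. By rotation invariance, $\mathbb E|F(t)|=1$ and $\mathbb E|F'(t)|$ does not depend on $t$. Hence $\mathbb E|F'(t)|\le D$. ∎

### A.3 Proof of Proposition 5.3

The equilibrium conditions for $\widetilde A$ give
$$(Ay)_i\ge\alpha\quad(i\in S),\qquad(Ay)_i\ge\alpha-\tau-h_y\quad(i\notin S),$$
$$(A^Tx)_j\le\beta\quad(j\in S'),\qquad(A^Tx)_j\le\beta+\tau+h_x\quad(j\notin S').$$

By sampling and Hoeffding's inequality [13], there is an average $\hat y$ of $k=O(\tau^{-4}\log n)$ pure strategies with $\|A(y-\hat y)\|_\infty\le\tau^2/2$. The set $\{i:(A\hat y)_i<\alpha-\tau^2/2\}$ contains every violated row and misses $S$. Over all $\hat y$ and $\alpha$, there are at most $n^{k+2}$ sets of this form. Take
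$$m=\big\lceil\Lambda I\big((k+2)\ln n+\ln(6I)\big)\big\rceil .$$
By a union bound, with probability at least $2/3$, the violated actions of each player carry at most a $1/(\Lambda I)$ fraction of that player's weight in every iteration. Each total weight then stays below $n(1+1/I)^I\le en$. So no action is violated more than $V$ times.

Since $\alpha-\beta=\tau(h_x+h_y)$, we have $\eta(\beta-\alpha+2\tau^2)=3\tau^2\eta-\tau$. In every iteration, and for all $i,j$, it follows that
$$\eta\big[(A^Tx)_j-(Ay)_i\big]\le3\tau^2\eta-\tau+\mathbb 1[i\text{ violated}]+\mathbb 1[j\text{ violated}].$$
Sum over the iterations and use $I\tau\ge2V$. The weighted average has gap at most $3\tau^2=\epsilon$. Only steps 1 and 4 access $A$, and each takes one cycle. ∎

### A.4 Proof of Lemma 6.2

We compute the sequence $\sigma_k$ by a circuit, and then encode the circuit in a game, in the manner of the P-hardness of linear programming [7].

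*The circuit.* Gates have the form $g_k=\max\{0,\ell_k(g_1,\dots,g_{k-1})\}$, where $\ell_k$ is affine and its coefficients are affine in $G$. Put $C=n^3$. With probability $1-o(1)$, all entries of $G$ and all the numbers $\langle f_k,G\rangle$ have absolute value below $n$.

Store signs as bits. For a bit $b$ and $|r|\le C$, we have
$$br=\max\{0,r-C+2Cb\}-Cb .$$
So $O(w)$ gates compute $u=(\langle f_k,G\rangle+n)/(2n)\in(0,1)$ from $\sigma_k$. To extract a binary digit of $u$, set
$$b=\max\{0,C(u-\tfrac12)\}-\max\{0,C(u-\tfrac12)-1\},$$
and replace $u$ by $2u-b$. This is correct unless $u\in[\frac12,\frac12+\frac1C]$. Repeating it $5w$ times yields $\sigma_{k+1}$.

Each $\langle f_k,G\rangle$ is standard Gaussian. Hence $u$, restricted to $(0,1)$, has density at most $n$, and so do its images under the doubling map. There are $m=O(Tw)<n$ gates when $c$ is small. All digits are therefore correct with probability $1-o(1)$. In that case, all coefficients and all gate values $g_k^*$ are bounded by $C_0=n^4$.

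*The game.* Given $x\in\Delta_n$, put $g_k=n^5x_k$ for $k\le m$. The vector $g^*$ is attainable in this way. Let $\beta=1/(4C_0+1)$. Column $k\le m$ pays
$$\sum_j\beta^jg_j+\ell_k(g)-g_k,$$
and every other column pays $\sum_j\beta^jg_j$. Multiplying the constant terms by $\sum_ix_i$ makes these payoffs linear in $x$. The resulting matrix is affine in $G$, and its entries are bounded by $n^{10}$. Divide it by $n^{10}$ to obtain $A(G)$.

Before this division, the row player's worst-case loss is $\Phi(g)=\sum_j\beta^jg_j+\nu$, where $\nu=\max\{0,\max_k(\ell_k(g)-g_k)\}$. Put $d=g-g^*$. Since $g_k\ge\max\{0,\ell_k(g)\}-\nu$, we have $d_k\ge-C_0\sum_{j<k}|d_j|-\nu$. Consequently,
$$d_k\ge|d_k|-2C_0\sum_{j<k}|d_j|-2\nu .$$
Multiply by $\beta^k$, sum over $k$, and use $\beta/(1-\beta)=1/(4C_0)$. This gives
$$\Phi(g)-\Phi(g^*)\ge\frac12\sum_k\beta^k|d_k| .$$
At an $n^{-6n}$-equilibrium, the left side is at most $n^{10-6n}$. Since $\beta\ge n^{-5}$, every $|d_k|$ is less than $1/2$. Rounding the output gates therefore recovers $\sigma_{T+2}$. ∎
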